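# Mean-Square Stability Is Enough: High-Probability Bounds for Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that high-probability bounds for linear stochastic approximation (LSA) follow from second-moment calculations. Under bounded independent noise, mean-square stability at a single step size implies exponential stability of every order $p$ at step sizes of order $1/p$, with the same prefactor and no dependence on the dimension. We determine the resulting threshold up to an absolute constant. We also prove a Bernstein inequality for any linear function of the iterates, all of whose terms are mean-square quantities. Under Markov noise the direct implication is false, but its high-probability form holds if the mean-square bound survives a randomization of the step sizes. Applications include sub-Gaussian, eigenvalue-free bounds for averaged temporal difference learning and least squares.

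## 1 Introduction

LSA underlies temporal difference (TD) learning, least mean squares and many of their variants. Its second moments obey a closed linear recursion and are comparatively well understood. High-probability bounds require higher moments of a product of random matrices. The usual approach finds a norm in which the mean update contracts and treats the noise as a worst-case perturbation. This ties the step size to the smallest eigenvalue of the problem and introduces the dimension into the constants.

Samsonov, Tiapkin, Naumov and Moulines (2024) showed that TD(0) escapes both restrictions. Using the explicit form of the TD matrix, they proved dimension-free stability of order $p$ for step sizes up to $(1-\gamma)/(128p)$. For general LSA they took this stability as an assumption, to be verified for each algorithm. We show that such a verification never needs to go beyond $p=2$.

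**Contributions.**

- We prove that mean-square stability implies stability of every order for any LSA with bounded i.i.d. noise (Theorem 1). The threshold is optimal (Theorem 5). A companion result covers arbitrary time-varying linear algorithms (Theorem 2).
- We prove a Bernstein inequality for LSA (Theorem 3). For a class containing TD(0) and least squares, it gives a variance term of order $(d+\log(n/\delta))/n$ (Theorem 4). For TD(0) it also removes the conflict between fast forgetting and small variance in the bounds of Samsonov et al. (2024).
- We disprove the direct Markov analogue of Theorem 1 and prove a substitute that requires no data drop (Theorem 6).

**Related works.** The closest results fall into three groups.

- Huang et al. (2022) and Durmus et al. (2021, 2022) bound moments of general matrix products. For TD their thresholds are proportional to the smallest eigenvalue, and their prefactor contains $d^{1/p}$. Mou et al. (2020) study concentration of averaged LSA.
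- Bach and Moulines (2013) obtain an eigenvalue-free mean-square rate for least squares. Their $p$-th moment bound has a variance term of order $pd/n$ and needs a kurtosis condition. Kobeissi and Berthier (2026) obtain an eigenvalue-free mean-square rate for TD(0). Lee and Orabona (2026) prove high-probability bounds for TD(0) on a trajectory by an argument that avoids matrix products.
- Comparing a $p$-th moment with a second moment at a higher noise level is the idea of hypercontractivity (Nelson, 1973), which Lê (2016) applied to the parabolic Anderson model. Classical hypercontractivity deteriorates when the noise has rare values. Our Lemma 1 is a Hilbert-valued form of the *global* hypercontractivity of Keevash et al. (2024) and Keller et al. (2023), and it follows their tensorization scheme. We observe that stability itself supplies their globalness hypothesis. Theorem 3 borrows a Riccati recursion from risk-sensitive control (Jacobson, 1973) and the stochastic $H_\infty$ gain of Hinrichsen and Pritchard (1998).

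**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|x|_Q^2=x^\top Qx$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The symbol $\lesssim$ hides absolute constants only.

## 2 General LSA results

Consider
$$\theta_k=\theta_{k-1}-\alpha\{A(Z_k)\theta_{k-1}-b(Z_k)\}.$$
Let $\bar A$ and $\bar b$ be the means of $A(Z_1)$ and $b(Z_1)$, and let $\bar A\theta_\star=\bar b$. Put $\tilde A(z)=A(z)-\bar A$ and $\varepsilon(z)=A(z)\theta_\star-b(z)$. A subscript $k$ on these functions denotes evaluation at $Z_k$. The error $e_k=\theta_k-\theta_\star$ satisfies
$$e_k=(I-\alpha A_k)e_{k-1}-\alpha\varepsilon_k .$$
We set $\Gamma^{(\alpha)}_{i:k}=(I-\alpha A_k)\cdots(I-\alpha A_i)$ and $\Sigma_\varepsilon=\mathbb E[\varepsilon_1\varepsilon_1^\top]$.

**A1.** The $Z_k$ are i.i.d., $\sup_z\|\tilde A(z)\|\le C_A$ with $C_A>0$, and $\|\varepsilon\|_\infty=\sup_z|\varepsilon(z)|<\infty$.

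**A2.** There are $\alpha_2>0$, $\kappa\ge1$ and $a\in(0,1/\alpha_2]$ such that $\|\Gamma^{(\alpha_2)}_{1:n}u\|_2\le\kappa(1-\alpha_2a)^n|u|$ for all $n$ and $u$.

A2 concerns one moment at one step size. It does not ask for a well-conditioned Lyapunov function.

### 2.1 Exponential stability of every order

**Theorem 1.** *Assume A1 and A2. For $p\ge2$ let*
$$\alpha_p^\star=\frac{\min\{\log(1+\kappa C_A\alpha_2),\,2p\}}{10\,p\,\kappa C_A}.$$
*Then for all $\alpha\in(0,\alpha_p^\star]$, $n\in\mathbb N$ and $u\in\mathbb R^d$,*
$$\|\Gamma^{(\alpha)}_{1:n}u\|_p\le\kappa(1-\alpha a/2)^n|u|.$$

*Proof sketch.* Reducing the step size by a factor $t$ allows the noise variance to be multiplied by $t$ without losing mean-square stability. Freezing $s$ noise matrices splits the product into $s+1$ stable pieces. Global hypercontractivity converts these two facts into a $p$-th moment bound. See Appendix A.2. ∎

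The threshold depends on neither $d$ nor the rate $a$. Thus, for any class of problems with bounded $\kappa$ and $C_A$, a universal mean-square step size yields a universal step size for every moment.

The next result allows momentum, several time scales and varying step sizes. Let $X_k=M_kX_{k-1}+\zeta_k$, where the pairs $(M_k,\zeta_k)$ are independent. The dimension and the Euclidean norm may change with $k$. Let $X^{[B]}$ be the minibatch version, in which each pair is replaced by the average of $B$ independent copies.

**Theorem 2.** *Suppose that $\kappa\ge1$, $\beta>0$ and $\rho_0,\dots,\rho_n>0$ satisfy:*

*(a) for $0\le i\le k\le n$, the recursion started from any $X_i=x$ obeys $\mathbb E|X_k|^2\le\kappa^2\rho_k^2(1+|x|^2/\rho_i^2)$;*

*(b) almost surely, $\rho_{k-1}\|M_k-\mathbb EM_k\|+|\zeta_k-\mathbb E\zeta_k|\le\beta\rho_k$.*

*If $p\ge2$ and $B\ge6p\max\{1,\kappa\beta\}$, then starting from $x$,*
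$$\|X_n^{[B]}\|_p^2\le2\kappa^2\rho_n^2(1+|x|^2/\rho_0^2).$$

### 2.2 A Bernstein inequality

Fix $p\ge2$ and $t=10p$. Let $Y=\sum_{k=0}^nL_ke_k$ for deterministic matrices $L_k$. This includes the last iterate and every weighted average. Introduce the *inflated system*
$$x_k=(I-\alpha\bar A-\alpha\sqrt t\,\tilde A_k)x_{k-1}-\alpha w_k. \tag{1}$$
We use three of its mean-square characteristics.

- Define $Q_k$ by $|x|_{Q_k}^2=\mathbb E|\sum_{l\ge k}L_lx_l|^2$ when $x_k=x$ and $w=0$. Put
$$m^2=|e_0|^2_{Q_0}+\alpha^2\sum_{k=1}^n\operatorname{Tr}(Q_k\Sigma_\varepsilon).$$
- Let $g$ satisfy $\mathbb E|\sum_kL_kx_k|^2\le g^2\sum_k\mathbb E|v_k|^2$ whenever $x_0=0$, $w_k=\Sigma_\varepsilon^{1/2}v_k$, and $v_k$ is a function of $Z_1,\dots,Z_{k-1}$.
- Let $r_1,\dots,r_n$ satisfy $r_{k+1}\ge(1-\alpha a/2)r_k$ and $r_k\ge\sup_z\|\tilde A(z)x_{k-1}+\varepsilon(z)\|_2$, where now $x_0=e_0$ and $w_k=\sqrt t\,\varepsilon_k$.

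**Theorem 3.** *Assume A1 and A2, and let $\alpha\le\min\{\alpha_2,1/(\kappa C_A)\}/(10p)$. With probability at least $1-(n+1)e^{-p}$,*
$$|Y|\le8m+11\sqrt p\,g+22\,p\,\alpha\max_{1\le k\le n}\|Q_k\|^{1/2}r_k .$$

*Proof sketch.* A backward Riccati recursion produces quadratic forms whose $p/2$-th powers form a supermartingale until the first large increment. A feedback argument bounds these forms in terms of $Q_k$, and global hypercontractivity excludes large increments. See Appendix A.3. ∎

When $\tilde A=0$, $m^2$ is the mean squared error and $g^2$ can be taken to be the largest eigenvalue of the covariance of $Y$. The theorem then has the usual Bernstein form, in which the confidence level does not multiply the trace.

We now evaluate the bound for the tail average $\bar\theta_n=(2/n)\sum_{k=n/2}^{n-1}\theta_k$, with $n$ even.

**A3.** The matrix $H=(\bar A+\bar A^\top)/2$ has smallest eigenvalue $\lambda_H>0$, and $\mathbb E[A_1^\top A_1]\preceq H/\alpha_0$.

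**A4.** In addition, $\mathbb E[A_1A_1^\top]\preceq H/\alpha_0$.

**Theorem 4.** *Assume A1 and A3. Let $\delta\le1/3$, $p=\log((n+1)/\delta)$ and $\alpha\le\min\{\alpha_0,1/C_A\}/(20p)$. With probability at least $1-\delta$,*
$$|\bar\theta_n-\theta_\star|_H^2\lesssim\frac{\mathsf V+p^2\alpha\|\varepsilon\|_\infty^2}{n}+\frac{e^{-\alpha\lambda_Hn/4}}{\alpha n}|e_0|^2,$$
*where $\mathsf V=p\operatorname{Tr}(\Sigma_\varepsilon)/\lambda_H$. If A4 holds and $C_A$ also bounds the Frobenius norm of $\tilde A(z)$, one may instead take*
$$\mathsf V=\sigma^2(d+p),\qquad\sigma^2=\|H^{-1/2}\Sigma_\varepsilon H^{-1/2}\|.$$

For least squares with inputs bounded by $R$ and optimal residuals bounded by $\Delta$, we have $\alpha_0=R^{-2}$, $C_A=2R^2$ and $\sigma\le\Delta$. At $\alpha=1/(40pR^2)$ the excess risk is therefore
$$\lesssim\frac{\Delta^2(d+p)+pR^2|e_0|^2}{n}.$$
This requires neither a kurtosis bound nor a well-specified model.

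## 3 TD learning under i.i.d. noise

Let $s$ follow the invariant distribution of a Markov reward process, and let $s'$ be its successor. Rewards $r$ lie in $[0,1]$, the discount is $\gamma$, and the features satisfy $|\varphi|\le1$. The matrix $\Sigma_\varphi=\mathbb E[\varphi(s)\varphi(s)^\top]$ has smallest eigenvalue $\lambda>0$. TD(0) is LSA with
$$A=\varphi(s)\{\varphi(s)-\gamma\varphi(s')\}^\top,\qquad b=r\varphi(s).$$

Stationarity gives
$$2|x|_H^2=\mathbb E\langle\varphi(s)-\gamma\varphi(s'),x\rangle^2+(1-\gamma^2)|x|_{\Sigma_\varphi}^2\ge\mathbb E|Ax|^2+(1-\gamma^2)|x|^2_{\Sigma_\varphi}.$$
Hence A2 holds with $\alpha_2=\kappa=1$ and $a=(1-\gamma^2)\lambda/2$, and A3 holds with $\alpha_0=1/2$. Since $H\succeq(1-\gamma)\Sigma_\varphi$ and $\mathbb E[AA^\top]\preceq4\Sigma_\varphi$, both A3 and A4 hold with $\alpha_0=(1-\gamma)/4$. We may take $C_A=4$ in the Frobenius norm.

Put $\Delta=1+2\sup_s|\varphi(s)^\top\theta_\star|$ and $\nu=1+|\theta_\star|^2_{\Sigma_\varphi}$. Then
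$$\Sigma_\varepsilon\preceq\Delta^2\Sigma_\varphi,\qquad\operatorname{Tr}(\Sigma_\varepsilon)\lesssim\nu,\qquad\|\varepsilon\|_\infty^2\le\Delta^2\lesssim\nu/\lambda.$$
Substitution in Theorems 1 and 4 gives the following.

**Corollary 1.** *For $p\ge2$ and $\alpha\le1/(25p)$,*
$$\|\Gamma^{(\alpha)}_{1:n}u\|_p\le(1-\alpha(1-\gamma^2)\lambda/4)^n|u|.$$
*For $\delta\le1/3$ and $p=\log((n+1)/\delta)$, each bound below holds with probability at least $1-\delta$.*

*(i) If $\alpha=1/(80p)$, then*
$$|\bar\theta_n-\theta_\star|^2_{\Sigma_\varphi}\lesssim\frac{p\nu}{(1-\gamma)^2\lambda n}+\frac{p|e_0|^2}{(1-\gamma)n}e^{-(1-\gamma)\lambda n/(320p)}.$$

*(ii) If $\alpha=(1-\gamma)/(80p)$, then*
$$|\bar\theta_n-\theta_\star|^2_{\Sigma_\varphi}\lesssim\frac{\Delta^2(d+p)}{(1-\gamma)^2n}+\frac{p|e_0|^2}{(1-\gamma)^2n}e^{-(1-\gamma)^2\lambda n/(320p)}.$$

**Discussion and comparison.** The table omits absolute constants and does not distinguish $\log(1/\delta)$ from $p$.

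| Result | Step size | Variance term times $(1-\gamma)^2n$ | Forgetting time |
|---|---|---|---|
| Samsonov et al., universal step | $(1-\gamma)/p$ | $p\nu/\lambda^2$ | $p/((1-\gamma)^2\lambda)$ |
| Samsonov et al., tuned step | $(1-\gamma)\lambda/p$ | $p\nu/\lambda$ | $p/((1-\gamma)^2\lambda^2)$ |
| Corollary 1(i) | $1/p$ | $p\nu/\lambda$ | $p/((1-\gamma)\lambda)$ |
| Corollary 1(ii) | $(1-\gamma)/p$ | $\Delta^2(d+p)$ | $p/((1-\gamma)^2\lambda)$ |

The step size in part (i) uses neither $\lambda$ nor $\gamma$. It attains the variance term of the tuned step and forgets the initial error faster than either earlier choice.

## 4 On optimality of the stability threshold

For small $\kappa C_A\alpha_2$, the threshold in Theorem 1 has order $\alpha_2/p$. For large values it grows only logarithmically with $\alpha_2$. Both regimes are unavoidable. By scaling, we may take $C_A=1$.

**Theorem 5.** *Let $\kappa\ge3$, $\alpha_2>0$, $p\ge2$ and*
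$$\frac{150\log(1+\kappa\alpha_2)}{p\kappa}\le\alpha\le\frac1\kappa .$$
*There is a two-dimensional problem satisfying A1 with $C_A=1$, and A2 with these $\kappa,\alpha_2$ and some $a>0$, such that $\|\Gamma^{(\alpha)}_{1:n}u\|_p\to\infty$ for some $u$.*

Thus $\alpha_p^\star$ is optimal up to an absolute constant whenever $\kappa\ge3$ and $p\ge150\log(1+\kappa C_A\alpha_2)$. In the example, given in Appendix B, the mean dynamics amplify rare small perturbations by a factor of order $\kappa$.

## 5 LSA under Markov noise

**A5.** The sequence $(Z_k)_{k\ge0}$ is a Markov chain with kernel $\mathsf P$ and invariant law $\pi$, and
$$\sup_{z,z'}d_{\rm TV}(\mathsf P^k(z,\cdot),\mathsf P^k(z',\cdot))\le4^{-\lfloor k/t_{\rm mix}\rfloor}.$$

Theorem 1 fails in this setting, even in dimension one with $t_{\rm mix}=2$.

**Proposition 1.** *Let $Z_k\in\{-1,1\}$ be stationary and change sign with probability $3/4$. Let $A(z)=a+z$ with $0<a\le1/16$. Then $\|\Gamma^{(\alpha)}_{1:n}\|_2\le\sqrt2(1-\alpha a)^n$ for every $\alpha\le1/2$, whereas $\|\Gamma^{(\alpha)}_{1:n}\|_4\to\infty$ for $8a\le\alpha\le1/2$.*

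The remedy is to inflate the noise using independent uniform signs $s_k$. Let $M_k=M_k(Z_k)$ be matrices, let $N_k$ be any deterministic reference matrices, and put
$$M_k^\sharp=M_k+\sqrt t\,s_k(M_k-N_k).$$
For $M_k=I-\alpha A_k$ and $N_k=I$, this replaces the step size by $\alpha(1+\sqrt t\,s_k)$. The signs are used only in the analysis.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Assume A5, let $\kappa\ge1$ and $p=\log(n/\delta)\ge2$, and set*
$$\ell=t_{\rm mix}\lceil C\log(n\kappa p)\rceil,\qquad t=Cp\ell.$$
*Suppose that $\|M_k-N_k\|\le\beta$, $\|M_k\|\le1+\beta$ and $\kappa\beta t\le1$. Suppose also that*
$$\mathbb E\big[|M_k^\sharp\cdots M_{i+1}^\sharp x|^2\mid Z_i=z\big]\le\kappa^2|x|^2$$
*for all $0\le i\le k\le n$, $x$ and $z$. Then for each $u$ and each initial law, with probability at least $1-\delta$,*
$$\max_{k\le n}|M_k\cdots M_1u|\le10\kappa|u|.$$

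*Proof sketch.* Reveal the trajectory one block at a time, and remove the signs of each block as it is revealed. The second moment released by removing the signs pays for the fluctuation caused by revealing the block. See Appendix C.2. ∎

**Corollary 2.** *Assume A5, let A3 and A4 hold under $\pi$, and let $\sup_z\|A(z)\|\le C_0$. There is an absolute $c>0$ such that, if $p=\log(n/\delta)\ge2$ and*
$$\alpha\le\frac{c\min\{\alpha_0,1/C_0\}}{t_{\rm mix}\,p\log(np)},$$
*then for each $u$, with probability at least $1-\delta$,*
$$|\Gamma^{(\alpha)}_{1:k}u|\le30e^{-\alpha\lambda_Hk/30}|u|\qquad\text{for all }k\le n.$$

**Discussion.** Samsonov et al. (2024) identify stability as the main obstacle to analyzing TD without data drop. Corollary 2 supplies it, in high-probability form, for the whole class A3–A4, with a threshold free of $\lambda_H$ and $d$. The threshold still depends on $t_{\rm mix}$.

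## 6 Conclusion

For LSA with bounded independent noise, stability of every order and sub-Gaussian deviation bounds reduce to second moments. Under Markov noise, high-probability stability reduces to the second moments of a recursion with randomized steps. We leave open whether the logarithm in the block length of Theorem 6 is needed, and whether Theorem 3 has a Markov counterpart.

## Appendix A. Proofs of Section 2

### A.1 Two lemmas

Let $\xi_1,\dots,\xi_N$ be independent, centered, bounded random vectors. Let $F$ take values in a Hilbert space and be affine in each $\xi_i$. Write $F=\sum_TF_T$, where $F_T$ is multilinear in $(\xi_i)_{i\in T}$ and free of the other variables. Define
$$D_SF=\sum_{T\supseteq S}F_T,\qquad W_S(t)=\sum_{T\supseteq S}t^{|T\setminus S|}\,\mathbb E[|F_T|^2\mid\xi_S].$$
By orthogonality, $W_S(t)$ is the second moment of $D_SF$ when the variables in $S$ are frozen and the others are multiplied by $\sqrt t$. It is nondecreasing in $t$.

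**Lemma 1.** *Let $p\ge2$, $0<j\le1/4$ and $t\ge(p-1)(1+e^{4pj})$. If $W_S(t)\le R^2j^{2|S|}$ almost surely for every $S$, including $S=\emptyset$, then $\|F\|_p\le R$.*

*Proof.* Put
$$t_0=(p-1)(1+4j)^{p-2},\qquad\chi=\frac{p(p-1)}2\Big(1+\frac1{4j}\Big)^{p-2}.$$
Let $x$ be fixed and $y$ centered. The Hessian of $|\cdot|^p$ has norm at most $p(p-1)|\cdot|^{p-2}$. Apply Taylor's formula, split according to whether $|y|\le4j|x|$, and use Bernoulli's inequality. This gives
$$\begin{aligned}\mathbb E|x+y|^p&\le|x|^p+\tfrac{p(p-1)}2\,\mathbb E[(|x|+|y|)^{p-2}|y|^2]\\&\le(|x|^2+t_0\mathbb E|y|^2)^{p/2}+\chi\,\mathbb E|y|^p.\end{aligned}\tag{2}$$

We claim that every Hilbert-valued $F$ as above satisfies
$$\mathbb E|F|^p\le\sum_S\chi^{|S|}\,\mathbb E\big[W_S(t_0)^{p/2}\big].\tag{3}$$
The case $N=0$ is trivial. For the induction step, write $F=G+D_{\{N\}}F$ and apply (2) in $\xi_N$. The first resulting term is the $p$-th power of the norm of $G+\sqrt{t_0}D_{\{N\}}F$ in the Hilbert space of square-integrable functions of $\xi_N$. The induction hypothesis in that space gives the terms with $N\notin S$. Applied to $D_{\{N\}}F$ with $\xi_N$ frozen, it gives the terms with $N\in S$. This proves (3).

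Now use the assumed bound in (3), and sum over $S\subseteq T$:
$$\mathbb E|F|^p\le R^{p-2}\sum_S(\chi j^{p-2})^{|S|}\,\mathbb EW_S(t_0)=R^{p-2}\,W_\emptyset(t_0+\chi j^{p-2}).$$
Finally, $t_0\le(p-1)e^{4pj}$ and $\chi j^{p-2}\le(p-1)p2^{1-p}\le p-1$. The right side is thus at most $R^p$. ∎

**Lemma 2.** *Assume A1 and A2. If $t\ge1$ and $\alpha\le\alpha_2/t$, the solution of (1) with $w=0$ satisfies $\|x_n\|_2\le\kappa\varrho^n|x_0|$, where $\varrho=1-\alpha a/2$.*

*Proof.* Define the order-preserving linear map
$$\mathcal T_{\alpha,t}(Q)=(I-\alpha\bar A)^\top Q(I-\alpha\bar A)+t\alpha^2\,\mathbb E[\tilde A_1^\top Q\tilde A_1].$$
Then $\mathbb E|x_n|^2=x_0^\top\mathcal T^n_{\alpha,t}(I)x_0$. Put $\vartheta=\alpha/\alpha_2$. Convexity of $|\cdot|_Q^2$ and the bound $t\alpha^2\le\vartheta\alpha_2^2$ give
$$\mathcal T_{\alpha,t}(Q)\preceq(1-\vartheta)Q+\vartheta\,\mathcal T_{\alpha_2,1}(Q)\qquad(Q\succeq0).$$
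Iterating, expanding binomially and using A2, we obtain
$$\mathcal T^n_{\alpha,t}(I)\preceq\kappa^2\{1-\vartheta+\vartheta(1-\alpha_2a)^2\}^nI\preceq\kappa^2(1-\alpha a)^nI\preceq\kappa^2\varrho^{2n}I.\qquad∎$$

### A.2 Proofs of Theorems 1 and 2

*Theorem 1.* Take $F=\Gamma^{(\alpha)}_{1:n}u$, $\xi_i=\tilde A_i$ and $t=\alpha_2/\alpha$. The vector $D_SF$ is obtained by replacing the factors indexed by $S$ with $-\alpha\tilde A_i$. The other factors form $|S|+1$ independent, possibly empty, runs. Applying Lemma 2 to each run gives
$$W_S(t)^{1/2}\le\kappa^{|S|+1}(\alpha C_A)^{|S|}\varrho^{n-|S|}|u|=\kappa\varrho^n|u|\,j^{|S|},\qquad j=\alpha\kappa C_A/\varrho.$$

Let $K=\kappa C_A\alpha_2$ and $y=\log(1+K)$. Since $\alpha\le\alpha_2/(10p)$, we have $\varrho\ge39/40$. Hence $j\le1/4$ and $pj\le y/8$. Consequently,
$$j(p-1)(1+e^{4pj})\le\tfrac14ye^{y/2}\le e^y-1=K\le jt.$$
Lemma 1 completes the proof. ∎

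*Theorem 2.* Define the linear maps
$$K_k(y,s)=\big((\rho_{k-1}M_ky+s\zeta_k)/\rho_k,\ s\big),$$
so that $(X_k/\rho_k,1)=K_k(X_{k-1}/\rho_{k-1},1)$. By (a), homogeneity and continuity,
$$\|K_k\cdots K_{i+1}v\|_2\le\sqrt2\kappa|v|\qquad\text{for all }v.$$
By (b), $\|K_k-\mathbb EK_k\|\le\beta$.

Let $F$ be the minibatch product applied to $v=(x/\rho_0,1)$, viewed as a function of the $nB$ centered copies. Multiplying these by $\sqrt B$ restores the second moments of the original recursion. If $S$ contains two copies from one batch, then $D_SF=0$. Otherwise, splitting into runs gives
$$W_S(B)^{1/2}\le\sqrt2\kappa|v|\,(\sqrt2\kappa\beta/B)^{|S|}.$$
Apply Lemma 1 with $t=B$ and $j=1/(4p)$. ∎

### A.3 Proof of Theorem 3

**Step 1: the increments.** Fix $z$ and $k$. Regard $F=\tilde A(z)e_{k-1}+\varepsilon(z)$ as a function of $\xi_i=(\tilde A_i,\varepsilon_i)$. For a nonempty set $S=\{i_1<\dots<i_s\}$,
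$$D_SF=(-\alpha)^s\tilde A(z)\,\Gamma^{(\alpha)}_{i_s+1:k-1}\tilde A_{i_s}\cdots\tilde A_{i_2}\Gamma^{(\alpha)}_{i_1+1:i_2-1}\,(\tilde A_{i_1}e_{i_1-1}+\varepsilon_{i_1}).$$
There are $s$ runs after time $i_1$, of total length $k-i_1-s$. Lemma 2 gives
$$W_S(t)^{1/2}\le r_{i_1}(\alpha\kappa C_A)^s\varrho^{k-i_1-s}\le r_k(4p)^{-s}.$$
Also $W_\emptyset(t)\le r_k^2$, so Lemma 1 yields $\|F\|_p\le r_k$. Since $Z_k$ is independent of $e_{k-1}$, Markov's inequality shows that, with probability at least $1-ne^{-p}$,
$$|\tilde A_ke_{k-1}+\varepsilon_k|\le\mathrm e\,r_k\qquad\text{for all }k\le n.\tag{4}$$

**Step 2: the quadratic forms.** Let $X_k=(e_k,\sum_{l\le k}L_le_l)$ and $\iota_ky=(y,L_ky)$. Then
$$X_k=\bar M_kX_{k-1}+\eta_k,\qquad\eta_k=\Xi_kX_{k-1}+\varepsilon_k',$$
where $\bar M_k$ is deterministic, $\Xi_kX_{k-1}=-\alpha\iota_k\tilde A_ke_{k-1}$ and $\varepsilon'_k=-\alpha\iota_k\varepsilon_k$. Put
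$$G_k=-\alpha\iota_k\Sigma_\varepsilon^{1/2},\qquad J=\alpha\max_k\|Q_k\|^{1/2}r_k,\qquad c=16pg^2+60p^2J^2,\qquad\vartheta=8p/c.$$
If $c=0$, use an arbitrarily small positive value instead. Let $P_n$ be the projection onto the second component, and define
$$P_{k-1}=\bar M_k^\top(P_k+\vartheta P_kG_kG_k^\top P_k)\bar M_k+t\,\mathbb E[\Xi_k^\top P_k\Xi_k].$$

To bound $P_k$, start the inflated system
$$X_l'=(\bar M_l+\sqrt t\,\Xi_l)X'_{l-1}+G_lv_l$$
at $X'_k=\iota_ky$, with the feedback $v_l=\vartheta G_l^\top P_l\bar M_lX'_{l-1}$. Expanding the square gives
$$\mathbb E|X'_l|^2_{P_l}-\vartheta^{-1}\mathbb E|v_l|^2\ge\mathbb E|X'_{l-1}|^2_{P_{l-1}}.$$
Sum over $l$, and split the output into its responses to $y$ and to $v$. Since $\vartheta^{-1}\ge2g^2$,
$$|\iota_ky|^2_{P_k}\le2|y|^2_{Q_k}+(2g^2-\vartheta^{-1})\sum_l\mathbb E|v_l|^2\le2|y|^2_{Q_k}.\tag{5}$$

**Step 3: the supermartingale.** Set $c_n=c$, $c_{k-1}=c_k+4\mathbb E|\varepsilon_k'|^2_{P_k}$ and $V_k=|X_k|^2_{P_k}+c_k$. Define the event
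$$E_k=\{|\eta_k|_{P_k}\le\sqrt c/(2p)\}.$$
By (5), the event (4) is contained in every $E_k$.

Condition on $Z_1,\dots,Z_{k-1}$, and use the inner product given by $P_k$. Write
$$x=\bar M_kX_{k-1},\qquad N=|x|^2+c_k,\qquad z_1=p\langle x,\eta_k\rangle/N,\qquad z_2=p|\eta_k|^2/(2N).$$
On $E_k$ we have $|z_1|\le1/2$ and $z_2\le1/16$. Therefore
$$(V_k/N)^{p/2}\le e^{z_1+z_2}\le1+z_1+2z_1^2+2z_2.$$
The last expression is positive everywhere, and $z_1$ is centered. By Bernoulli's inequality,
$$\begin{aligned}\big(\mathbb E[V_k^{p/2}\mathbf 1_{E_k}]\big)^{2/p}&\le N+4p\,\mathbb E\langle x,\eta_k\rangle^2/N+2\mathbb E|\eta_k|^2\\&\le N+(8p+4)\mathbb E|\Xi_kX_{k-1}|^2+\vartheta\,\mathbb E\langle x,\varepsilon_k'\rangle^2+4\mathbb E|\varepsilon_k'|^2\\&\le V_{k-1}.\end{aligned}$$

We have $V_n\ge|Y|^2$, and (5) gives $V_0\le8m^2+c$. Hence
$$\mathbb P\Big(\{|Y|>\mathrm e\sqrt{8m^2+c}\}\cap\bigcap_kE_k\Big)\le e^{-p}.$$
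Together with (4), this proves the theorem. ∎

### A.4 Proof of Theorem 4

A3 implies $\|H\|\le\|\bar A\|\le1/\alpha_0$. It also implies A2 with $\alpha_2=\alpha_0$, $\kappa=1$ and $a=\lambda_H/2$, so $\varrho=1-\alpha\lambda_H/4$. Let $M$ denote the random matrix in (1). Since $t\alpha\le\alpha_0/2$,
$$\mathbb E[M^\top M]\preceq I-\tfrac32\alpha H.\tag{6}$$

Use $|\bar Ax|^2\le|x|_H^2/\alpha_0$, $|w|^2\le|w|^2_{H^{-1}}/\alpha_0$ and $\alpha\le\alpha_0/40$. These give
$$\mathbb E|Mx-\alpha w|^2\le|x|^2-\tfrac\alpha2|x|_H^2+\tfrac{3\alpha}2|w|^2_{H^{-1}}.$$
For predictable inputs, summation yields
$$\sum_{k<n}\mathbb E|x_k|_H^2\le\frac2\alpha|x_0|^2+3\sum_{k\le n}\mathbb E|w_k|^2_{H^{-1}}.\tag{7}$$
The same estimate holds if the multiplicative noise is removed.

Take $L_k=(2/n)H^{1/2}$ for $n/2\le k<n$, and $L_k=0$ otherwise. By Jensen's inequality, (7) and Lemma 2, we may take $g^2=6\sigma^2/n$, and
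$$\|Q_k\|\le\frac4{\alpha n}\varrho^{2(n/2-k)_+}.$$

Now let $x_k$ solve (1) with $x_0=0$ and $w_k=\varepsilon_k$. Its covariances increase to a solution of
$$C_\infty=\mathbb E[MC_\infty M^\top]+\alpha^2\Sigma_\varepsilon.$$
The martingale differences $\zeta_k=\sqrt t\,\tilde A_kx_{k-1}+\varepsilon_k$ have covariance at most
$$\Sigma_\infty=\Sigma_\varepsilon+t\,\mathbb E[\tilde A_1C_\infty\tilde A_1^\top].$$
With $R_j=\alpha\sum_{i<j}(I-\alpha\bar A)^i$, we have
$$\sum_{k=n/2}^{n-1}x_k=-\sum_{k=1}^{n-1}(R_{n-k}-R_{(n/2-k)_+})\zeta_k.$$
The noiseless version of (7), with a constant input, gives $\sum_{j<n}|R_jw|_H^2\le3n|w|^2_{H^{-1}}$. By orthogonality,
$$\alpha^2\sum_k\operatorname{Tr}(Q_k\Sigma_\varepsilon)=\mathbb E\Big|\sum_kL_kx_k\Big|^2\lesssim\frac{\operatorname{Tr}(H^{-1}\Sigma_\infty)}n.$$

Put $\omega=\sup_z\operatorname{Tr}(\tilde A(z)C_\infty\tilde A(z)^\top)$. We may take
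$$r_k=C_A\varrho^{k-1}|e_0|+\|\varepsilon\|_\infty+\sqrt{t\omega}.$$
Since $p\alpha C_A\le1$, Theorem 3 gives the claimed bound with $\mathsf V$ replaced by
$$\operatorname{Tr}(H^{-1}\Sigma_\infty)+p\sigma^2+p^3\alpha\omega.\tag{8}$$

Taking traces in the equation for $C_\infty$ and using (6) gives $\operatorname{Tr}(HC_\infty)\le\alpha\operatorname{Tr}\Sigma_\varepsilon$. Hence
$$\operatorname{Tr}\Sigma_\infty\le2\operatorname{Tr}\Sigma_\varepsilon,\qquad\omega\le C_A^2\alpha\operatorname{Tr}(\Sigma_\varepsilon)/\lambda_H.$$
Thus (8) is $\lesssim p\operatorname{Tr}(\Sigma_\varepsilon)/\lambda_H$.

Under A4, the bound (6) also holds for $\mathbb E[MM^\top]$. Induction on the covariance recursion gives $C_\infty\preceq\alpha\sigma^2I$. Then $\Sigma_\infty\preceq2\sigma^2H$, and the Frobenius bound gives $\omega\le\alpha\sigma^2C_A^2$. Thus (8) is $\lesssim\sigma^2(d+p)$. ∎

## Appendix B. Proof of Theorem 5

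Put $k=\kappa/3$, and use the coordinates $s=kx_1+x_2$ and $w=kx_1$. This change of variables has condition number at most $3k=\kappa$.

Let $\bar A$ act as $\operatorname{diag}(2a,\Lambda)$ on $(s,w)$, where $\Lambda=\min\{1,1/\alpha_2\}$ and $a>0$ will be small. In the original coordinates, let $\tilde Ax=-\xi(x_2,0)$. Here $\xi$ equals each of $\pm1$ with probability $\eta/2$ and is zero otherwise, with $\eta=a/(4\alpha_2k^2)$. Then $C_A=1$, and one step is
$$(s,w)\mapsto\big((1-2\alpha a)s,\ (1-\alpha\Lambda)w\big)+\alpha k\xi(s-w)(1,1).$$
At step size $\alpha_2$ and for small $a$, the expectation of $s^2+w^2$ is multiplied by at most
$$(1-2\alpha_2a)^2+4\eta\alpha_2^2k^2\le(1-\alpha_2a)^2.$$
This proves A2.

At step size $\alpha$, write $h=\alpha k\le1/3$, $y=ph$, $K=k\alpha_2$ and
$$\Phi_\epsilon=\tfrac12\{(1+h-2\epsilon)^p+(1-h-2\epsilon)^p\}.$$
By assumption, $y\ge50\log(1+3K)$. We claim that $\Phi_0>1+8Ky$. If $K\le1$, this follows from $\Phi_0\ge1+y^2/8$ and $y>64K$. If $K>1$, it follows from $\Phi_0\ge e^{y/2}/2$, $y\ge69$ and $K\le e^{y/50}$. We can therefore fix $\epsilon\in(0,1/12]$ with
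$$(1-\epsilon)\Phi_\epsilon>1+8Ky.$$

Consider the cone $|w|\le\epsilon|s|$, and take $a$ small. A step with $\xi=0$ preserves the cone and multiplies $|w/s|$ by at most $1-\alpha\Lambda/2$. From the cone, a step with $\xi=\pm1$ multiplies $|s|$ by at least $1\pm h-2\epsilon$ and leaves $|w/s|\le2$. The state then returns to the cone after $N_0$ steps with $\xi=0$, where $N_0$ does not depend on $a$.

Take a block of $N=\lceil N_0/\epsilon\rceil$ steps. Keep only the paths with no jump, or with exactly one jump occurring in the first $N-N_0$ steps. These paths end in the cone. Their contribution multiplies $|s|^p$ in expectation by at least
$$(1-2\alpha a)^{pN}\big\{(1-\eta)^N+(1-\epsilon)N\eta(1-\eta)^{N-1}\Phi_\epsilon\big\}.$$
As $a\to0$, this equals
$$1+N\eta\{(1-\epsilon)\Phi_\epsilon-1-8Ky\}+O(a^2),$$
which exceeds one for small $a$. Iterating from $(s,w)=(1,0)$ proves divergence. ∎

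## Appendix C. Proofs of Section 5

### C.1 Proof of Proposition 1

Put $s=\alpha/(1-\alpha a)$ and $D=\operatorname{diag}((1-s)^p,(1+s)^p)$. Then
$$\mathbb E|\Gamma^{(\alpha)}_{1:n}|^p=\tfrac12(1-\alpha a)^{pn}\,\mathbf 1^\top D^{1/2}(D^{1/2}\mathsf PD^{1/2})^{n-1}D^{1/2}\mathbf 1.$$
The symmetric matrix in parentheses has positive entries and characteristic polynomial
$$f(x)=x^2-\tfrac14\operatorname{Tr}(D)\,x-\tfrac12\det D.$$

For $p=2$, we have $f(1)=s^2(1-s^2)/2\ge0$. The spectral radius is therefore at most one, which gives the first claim.

For $p=4$, we have $f(1)\le-s^2$. The positive root exceeds one, so the negative root has modulus at most $1/2$. It follows that the positive root is at least $1+2s^2/3$. For $8a\le\alpha\le1/2$, the growth factor is at least $(1-\alpha^2/2)(1+2\alpha^2/3)>1$. ∎

### C.2 Proof of Theorem 6

Let $|u|=1$ and $x_k=M_k\cdots M_1u$. Fix $m\le n$. By a union bound, it suffices to prove
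$$\mathbb P\big(|x_m|>10\kappa,\ \max_{k<m}|x_k|\le10\kappa\big)\le e^{-p}.\tag{9}$$
Set $M_k=N_k=I$ for $k>m$. Divide time into blocks of length $\ell$, and write $\mathbb E_j$ for expectation given $Z_0,\dots,Z_{j\ell}$. Constants hidden in $\lesssim$ below do not depend on $C$.

**Step 1: removing the signs.** Let $F_j$ be the full product applied to $u$, with factors $M_k$ in the first $j$ blocks and $M_k^\sharp$ afterwards. Define
$$V_j=\kappa^2+\mathbb E_j|F_{j+1}|^2+\tfrac12\mathbb E_j|F_j-F_{j+1}|^2,\qquad h_j=\mathbb E_j|F_{j-1}-F_{j+1}|^2.$$
Averaging $F_{j-1}$ over the signs of block $j$ gives $F_j$. Orthogonality therefore yields
$$V_{j-1}=\mathbb E_{j-1}[V_j+h_j/2],\qquad V_0\le2\kappa^2.\tag{10}$$

**Step 2: the effect of one block.** Work on the event $|x_{(j-1)\ell}|\le10\kappa$. Let $W$ be the union of blocks $j$ and $j+1$. For $S\subseteq W$, obtain $G_S$ from $F_{j+1}$ by replacing $M_k$ with $M_k-N_k$ for $k\in S$. Expansion in the signs gives
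$$h_j=\sum_{\emptyset\ne S\subseteq W}t^{|S|}\mathbb E_j|G_S|^2\le100\kappa^4(1+\beta)^{4\ell}\{(1+t\beta^2)^{2\ell}-1\}\lesssim\frac{\kappa^2}{Cp}.\tag{11}$$
Here the mean-square hypothesis bounds the factors after $W$, and the last step uses $\kappa\beta t\le1$.

Obtain $F^\circ$ from $F_{j+1}$ by using $N_k$ throughout $W$. Then $F^\circ=\sum_S(-1)^{|S|}G_S$. By Cauchy–Schwarz,
$$\mathbb E_j|F^\circ-F_{j+1}|^2\le\{(1+1/t)^{2\ell}-1\}h_j\lesssim\frac{h_j}{Cp}.\tag{12}$$

Given $x_{(j-1)\ell}$, the conditional second moment of $F^\circ$ at the end of $W$ is a function of $Z_{(j+1)\ell}$ alone. This function is bounded by $400\kappa^4$. Let $R^2$ be its integral under $\pi$, which is determined by $x_{(j-1)\ell}$. By A5, for large $C$,
$$\big|\mathbb E_j|F^\circ|^2-R^2\big|\le400\kappa^44^{-\ell/t_{\rm mix}}\le\frac{\kappa^2}{Cnp^2}.$$
Together with (12), this gives
$$(\mathbb E_j|F_{j+1}|^2)^{1/2}=R+\Delta,\qquad\Delta^2\lesssim\frac{h_j}{Cp}+\frac{\kappa^2}{Cnp^2}.$$

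Put $V^\circ=\kappa^2+R^2$ and $D=V_j-V^\circ$. Then $|D|\le2R|\Delta|+\Delta^2+h_j/2$. Using (11) and taking $C$ large, we obtain
$$|D|\le\frac{V^\circ}{4p},\qquad\frac{pD^2}{V^\circ}\le\frac{h_j}2+\frac{\kappa^2}{np}.\tag{13}$$

**Step 3: the supermartingale.** The variable $y=V_j/\mathbb E_{j-1}V_j-1$ is conditionally centered, and $|y|\le1/p$ by (13). Hence
$$\mathbb E_{j-1}(1+y)^{p/2}\le1+\tfrac{p^2}4\mathbb E_{j-1}y^2\le\big(1+\tfrac p2\mathbb E_{j-1}y^2\big)^{p/2}.$$
Combining this with (10) and (13) gives
$$\mathbb E_{j-1}V_j^{p/2}\le\big(\mathbb E_{j-1}[V_j+pD^2/V^\circ]\big)^{p/2}\le e^{1/(2n)}V_{j-1}^{p/2}.$$
Iterate up to $j=\lceil m/\ell\rceil$, keeping the indicators of the events in Step 2. At that index $V_j=\kappa^2+|x_m|^2$. By Markov's inequality, the probability in (9) is at most $2(\sqrt2/10)^p\le e^{-p}$. ∎

### C.3 Proof of Corollary 2

Choose $\ell$ and $t$ as in Theorem 6 with $\kappa=3$. By the choice of $c$, both $\alpha t/\alpha_0$ and $\alpha tC_0$ can be made smaller than any prescribed absolute constant. Also $\ell\le t$ and $4^{-\ell/t_{\rm mix}}\le1/n$.

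Start the chain from any state, and let
$$x_k=\{I-\alpha(1+\sqrt t\,s_k)A_k\}x_{k-1},\qquad|x_0|=1.$$
Put $y_k=x_{(k-\ell)_+}$ and $K=\max_{k\le n}\mathbb E|x_k|^2$. For $m\le n$, with sums over $1\le k\le m$, define
$$\mathcal H=\sum\mathbb E|y_k|_H^2,\qquad\mathcal D=\sum\mathbb E|A_kx_{k-1}|^2,\qquad\mathcal G=\sum\mathbb E|x_{k-1}-y_k|^2.$$

Use mixing for $k\ge\ell$ and boundedness for $k<\ell$. With A3 and A4, this gives
$$\sum\mathbb E\langle y_k,A_ky_k\rangle\ge\mathcal H-4C_0\ell K,$$
$$\max\Big\{\sum\mathbb E|A_ky_k|^2,\ \sum\mathbb E|A_k^\top y_k|^2\Big\}\le T:=\mathcal H/\alpha_0+4C_0^2\ell K.$$
Cauchy–Schwarz for the drift and orthogonality for the signs give
$$\mathcal G\le2\alpha^2(\ell+t)\ell\mathcal D\le4\alpha^2t^2\mathcal D.$$
Since $\mathcal D\le2T+2C_0^2\mathcal G$, it follows that $\mathcal D\le4T$ and $\mathcal G\le16\alpha^2t^2T$.

Expand $|x_k|^2$, using
$$\langle x,Ax\rangle=\langle y,Ay\rangle+\langle x-y,Ax+A^\top y\rangle.$$
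After summation,
$$\begin{aligned}\mathbb E|x_m|^2&\le1-2\alpha\mathcal H+8\alpha C_0\ell K+2\alpha\sqrt{\mathcal G}(\sqrt{\mathcal D}+\sqrt T)+2\alpha^2t\mathcal D\\&\le1-\alpha\mathcal H+K/2.\end{aligned}$$
Thus $K\le2$ and $\alpha\mathcal H\le2$. Restarting at $y_k$ gives $\mathbb E|x_m|^2\le2\mathbb E|y_k|^2$, and hence $\mathbb E|x_m|^2\le4/(\alpha\lambda_Hm)$. Iterating over blocks of length $\lceil16/(\alpha\lambda_H)\rceil$ yields
$$\mathbb E|x_m|^2\le8e^{-\alpha\lambda_Hm/15}.$$

Finally, apply Theorem 6 with $N_k=e^{\alpha\lambda_H/30}I$, $M_k=N_k(I-\alpha A_k)$, $\beta=2\alpha C_0$ and $\kappa=3$. ∎
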